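# Clustering with Limited Independence below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hopcroft, Kannan and Mitra showed how to label all $m$ samples from a mixture of $k$ distributions in $\mathbb R^n$ with dependent coordinates. They assume variance at most $\sigma^2$ in every direction and concentration only along *balanced* directions. For comparable weights, they need the centers to be about $\sigma k^{3/2}$ apart. Later spectral methods reach $\sigma\sqrt k$. The general-purpose methods that go lower need bounds on high moments in every direction, and in this model those moments can be polynomially large.

We go below $\sigma\sqrt k$ in the original model, in polynomial time, and still label every sample. The following bounds hold up to logarithms and arbitrarily small powers. With $m\ge n$ samples, separation $\sigma(n^{1/4}+(nk/m)^{1/3})$ suffices. With polynomially many samples, $\sigma(n^{1/8}+\sqrt\eta)$ suffices, where $\eta\le\sqrt n$ is the balance parameter. If the noise coordinates are bounded on the scale of $\sigma$, then $\sigma n^{1/8}$ suffices for every $\eta$. The last bound holds even when the noise forms spurious clusters at distance $\sigma n^{1/4}$.

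## 1 Introduction

Documents, customers and vertices of a directed graph can all be recorded as columns of an $n\times m$ matrix whose rows are features. It is reasonable to treat different columns as independent, but rarely reasonable to treat the entries of one column that way. Dasgupta, Hopcroft, Kannan and Mitra [4] called this *limited independence*. They gave a spectral algorithm that recovers the type of every column when there are $k$ well-separated types. We study the following question about their model:

*How close can the centers be if every column is to be labeled correctly in polynomial time?*

One line of later work uses only variances [2, 6, 7, 13]. It ends at separation $\sigma\sqrt k$ for equal weights, which is necessary under a variance bound alone. A second line uses higher moments [5, 10, 11, 12]. It recognizes a cluster as a set of points with no heavy tail in any direction.

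That description does not fit the model of [4]. To include discrete data, the model asks for concentration only along directions that are spread over many coordinates. Along other directions a component may have very heavy tails. Small pieces of different components can then gather into spurious clusters that are much farther apart than the true ones.

Our main result shows that the true clusters can still be found well below $\sigma\sqrt k$. The algorithm guesses a constant number of samples from two components and uses their differences as noisy copies of the difference of the centers. It then combines independent copies by a multilinear power iteration. The main technical statement, Theorem 7, says that each step shrinks the covariance of the high-dimensional part of the error. The step works as soon as the *square* of the separation exceeds the relevant scale of the noise, both measured in units of $\sigma$. This is why it tolerates the spurious clusters.

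The algorithm never decides which guesses were right. It turns every outcome into a balanced direction. Such a direction does not split a true cluster on fresh samples, so wrong guesses do no harm.

## 2 Model and Result

There are $k\ge2$ distributions on $\mathbb R^n$, with centers $\mu_1,\dots,\mu_k$ and mixing weights whose minimum is $w$. The input consists of $m\ge n$ independent samples $A_1,\dots,A_m$ from the mixture. We write $\xi_i=A_i-\mu_r$ when $A_i$ comes from component $r$. The *balance* of a vector $v$ is $\|v\|/\|v\|_\infty$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

**Mixture Model.** There are parameters $R\ge\sigma>0$ and $\eta\in[1,\sqrt n]$, and a large constant $c$, such that each component satisfies the following.

1. $\mathbf E(v\cdot\xi_i)^2\le\sigma^2$ for every unit vector $v$.
2. $\mathbf{Pr}(|v\cdot\xi_i|>R)\le m^{-c}$ for every fixed unit vector $v$ of balance at least $\eta$.

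The model of [4] has $R=\sigma\sqrt{\log m}$, $w=\Omega(1/k)$, and a suitably small inverse polynomial in condition 2.

**Remark 1.** Let $\beta$ be any number such that $\mathbf{Pr}(\|\xi_i\|_\infty>\beta R)\le m^{-4}$ in each component. This adds no hypothesis, since $\beta=\eta$ is always allowed (Lemma 2). For 0/1 data, $\beta=1/R$ is also allowed.

**Separation Condition.** As in [4], the differences of centers must be balanced: each $\mu_r-\mu_s$ with $r\ne s$ has balance at least $\eta$. Put $\Delta=\min_{r\ne s}\|\mu_r-\mu_s\|$. For $\varepsilon\in(0,1)$, we compare $\Delta$ with

$$\tau_1=R+\frac1{\sqrt w}\Big(\sigma+R\sqrt{\frac{n\log m}{m}}\Big),$$

$$\tau_2=m^{\varepsilon}R\Big(n^{1/4}+\Big(\frac n{wm}\Big)^{1/3}\Big),$$

$$\tau_3=\Big(\frac nw\Big)^{\varepsilon}R\,\big(\sqrt n+\eta\beta\big)^{1/4}.$$

### 2.1 Result

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are a constant $c$ and a deterministic polynomial-time algorithm with the following property. Suppose that the conditions above hold, that $wm\ge c\log^2m$, and that at least one of the following is true:*

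1. $\Delta\ge c\tau_1$;
2. $\Delta\ge c\tau_2$;
3. $\Delta\ge c\tau_3$ *and* $m\ge(n/w)^c$.

*Then, given $R$, $\eta$ and $k$, the algorithm partitions all the samples correctly with probability at least $1-1/m$.*

We count arithmetic operations and singular value decompositions. The exponent of the running time is $(2/\varepsilon)^{O(1/\varepsilon)}$.

**Relation to previous work.** Take $w=\Theta(1/k)$ and $R=\sigma\sqrt{\log m}$. The table omits logarithms and $\varepsilon$-th powers. In it, $M_q$ is the largest $L^q$ norm of $v\cdot\xi_i$ over *all* unit vectors $v$.

| Result | Separation | Samples |
|---|---|---|
| Dasgupta et al. [4] | $\sigma k^{3/2}$ | $m\ge n$ |
| Awasthi and Sheffet [2], most points | $\sigma k$ | $m\ge n$ |
| Diakonikolas et al. [6, 7], most points | $\sigma\sqrt k$ | polynomial |
| Hopkins and Tiegel [11], even $q$ | $M_q\,n^{1/4-1/(2q)}k^{2/q}$ | polynomial |
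| Case 1 | $\sigma\sqrt k$ | $m\ge n$ |
| Case 2 | $\sigma(n^{1/4}+(nk/m)^{1/3})$ | $m\ge n$ |
| Case 3 | $\sigma(n^{1/8}+(\eta\beta)^{1/4})$, with $\beta\le\eta$ | polynomial |

Case 1 uses known ideas. We include it because $\tau_1$ is at most a constant times the separation required in [4]. Cases 2 and 3 are the new results.

For $m=n$ and $k\le n^{3/4}$, cases 1 and 2 give $\sigma\min(\sqrt k,n^{1/4})$. Even, Giraud and Verzelen [8] prove a low-degree lower bound at this separation for spherical Gaussians. This is evidence that the exponents are optimal for polynomial time in that range.

With more samples, case 3 goes below this threshold by a polynomial factor whenever $k\ge n^{1/4+\Omega(1)}$ and $\eta\beta\le\min(k^2,n)^{1-\Omega(1)}$. For dense 0/1 data it gives $\sigma n^{1/8}$ for every $\eta$.

Smaller separations are known in narrower models. Sum-of-squares methods [10, 12] reach $k^\varepsilon$ when the moments are certifiably bounded, as they are for distributions that are sub-Gaussian in every direction [5]. Mitra [15] treats Bernoulli vectors with independent coordinates by a rotation-invariant algorithm. The next example shows that even exact moment certificates would not give case 3 through the usual guarantees.

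**Example.** Let $n$ be a power of 4, let $k=\sqrt n$, and let $\eta=\sqrt n/3$. Use equal weights, and take as centers $k$ equally scaled rows of a Hadamard matrix. Divide the coordinates into $\sqrt n$ equal groups. To draw the noise, choose a group uniformly at random, give all its coordinates one common random sign, and give the other coordinates independent random signs.

The covariance has norm at most 2. The chosen group contributes at most 3 to any balanced unit projection. By Hoeffding's inequality, the model holds with $\sigma=O(1)$, $R=O(\sqrt{\log m})$ and $\beta\le1$.

Along the normalized indicator of a group, however, the noise has magnitude $n^{1/4}$ with probability at least $n^{-1/2}$. Hence $M_qk^{1/q}\ge n^{1/4}$ for every $q$. Any guarantee that requires $\Delta\ge M_qk^{1/q}$ therefore stops at $n^{1/4}$. Case 3 applies at $n^{1/8+O(\varepsilon)}$.

## 3 Algorithm

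A *test* is a vector in
$$K=\{v:\|v\|\le1,\ \|v\|_\infty\le1/\eta\}.$$
A set of tests is *complete* if, for all $r\ne s$, it contains a $v$ with $|v\cdot(\mu_r-\mu_s)|>4R$. The goal is to build a complete set of polynomial size. There is one way of doing so for each case of the theorem.

The second and third ways run in rounds. Before each round, we shrink the differences of samples that the current tests already separate. This keeps distant clusters from hiding nearby ones.

Fix the following integers:

- $L=\lceil1/\varepsilon\rceil$;
- $p$, the least even integer at least $8(L+1)/\varepsilon$, and $t=p-1$;
- $\ell$, the least odd integer at least $20/\varepsilon$;
- $J_1=1$, $J_2=\lceil\log_2(2n)\rceil$ and $J_3=k^2J_2$.

**Algorithm 1: Balance$(u)$**

1. If $u=0$, return nothing.
2. For $j=0,\dots,J_2$, clip each coordinate of $2^{-j}u/\|u\|$ to $[-1/\eta,1/\eta]$. Return all the resulting tests.

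**Algorithm 2: Tests$(S,\mathrm{case})$**

1. Put $J=J_{\mathrm{case}}$ and $N=\lfloor m/(6J)\rfloor$. If $N=0$, return nothing. Otherwise take $2J$ disjoint batches of $N$ samples from $S$, chosen by index. Let $\mathcal V$ consist of the coordinate vectors divided by $\eta$.
2. Repeat the following $J$ times, each time with two unused batches $X$ and $Y$.

   a. Define $\lambda(z)=\max\{1,\max_{v\in\mathcal V}|v\cdot z|/R\}$. For $e=(i,j)\in X^2$, put $\hat z_e=(A_i-A_j)/\lambda(A_i-A_j)$. Let $\mathcal L_0$ be the list of all differences of two samples of $Y$.

   b. In case 1, let $\mathcal L=\Pi\mathcal L_0$. Here $\Pi$ projects onto the top $\min(k,n)$ left singular vectors of the matrix whose columns are the samples in $X$.

   c. In case 2, let $\mathcal L$ contain, for all $y_1,\dots,y_\ell\in\mathcal L_0$, the vector
   $$N^{-2}\sum_e\big(\operatorname{median}_j\ \hat z_e\cdot y_j\big)^t\,\hat z_e.$$

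   d. In case 3, define
   $$\Psi(y_1,\dots,y_t)=N^{-2}\sum_e(\hat z_e\cdot y_1)\cdots(\hat z_e\cdot y_t)\,\hat z_e.$$
   Let $\mathcal L_{l+1}$ list the values of $\Psi$ on all $t$-tuples from $\mathcal L_l$, and put $\mathcal L=\mathcal L_L$.

   e. Add **Balance**$(u)$ to $\mathcal V$ for every $u\in\mathcal L$.
3. Return $\mathcal V$.

**Algorithm 3: Cluster**

1. Divide the samples by index into three nearly equal parts. Run **Tests** on each part for all three cases, and pool the tests obtained from that part.
2. For each pair $i,j$, take the first part that contains neither sample. Place $i$ and $j$ together if and only if $|v\cdot(A_i-A_j)|\le2R$ for every test $v$ from that part.

Several ingredients are borrowed. Clipping a direction to balance it comes from [4]. Projecting held-out samples is the method of McSherry [14] and Vu [17]. Anandkumar, Ge and Janzamin [1] start tensor power iterations from samples, for random centers. Data points serve as trial directions for matrix norms in [9, 11], and [11] also bounds Frobenius norms of contracted moment tensors.

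## 4 Proofs

We first collect the concentration bounds and analyze **Balance**. We then show that case 1 gives a complete set at once, and that each round of the other two cases makes progress. Theorem 1 follows by counting rounds.

Constants denoted by $C$ depend only on $\varepsilon$, and $c$ is chosen large compared with them. In particular, $m$ is large. An event is *likely* if it fails with probability $O(m^{-3})$. The algorithm produces at most $m^C$ tests.

Fix a case whose hypothesis holds. By the Chernoff bound, it is likely that each of its batches contains at least $wN/2$ samples from every component. We condition on labels with this property. The $\xi_i$ remain independent. In case 3, the assumption $m\ge(n/w)^c$ and the inequality $k\le1/w$ also give
$$wN/2\ge\max\{n^t,\ n\log m,\ \sqrt m\}.\tag{1}$$

**Lemma 2.** *(i) For each fixed $v\in K$, we have $\mathbf{Pr}(|v\cdot\xi_i|>R)\le(n+1)m^{-c}$. In particular, $\beta=\eta$ is allowed in Remark 1.*

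*(ii) For a fixed batch $X$, the following bounds are likely. For all distinct $i,j\in X$,*
$$\|\xi_i\|\le R\sqrt{2n},\qquad|\xi_i\cdot\xi_j|\le R^2(\sqrt{2n}+\eta\beta).$$
*Moreover, if $S$ is $X$ or the set of its samples from any one component, then*
$$\Big\|\sum_{i\in S}\xi_i\xi_i^T\Big\|\le C(\sigma^2|S|+R^2n\log m).$$

*Proof.* See the appendix. □

**Lemma 3.** *Let $d\ne0$ have balance at least $\eta$, and let $u$ be a unit vector with $u\cdot d\ge\|d\|/(2n)$. Then **Balance**$(u)$ contains a test $v$ with*
$$v\cdot d\ge\frac{(u\cdot d)^2}{3\|d\|}.$$

*Proof.* Put $\theta=u\cdot d/\|d\|$. One of the scales $g=2^{-j}$ lies in $(\theta/2,\theta]$. Let $v$ be the test at that scale. In each coordinate,
$$|gu_i-v_i|=(g|u_i|-1/\eta)_+\le\eta g^2u_i^2/4.$$
Since $\|d\|_\infty\le\|d\|/\eta$, we get $v\cdot d\ge(g\theta-g^2/4)\|d\|\ge\frac38\theta^2\|d\|$. □

**Lemma 4.** *In case 1, it is likely that **Tests** returns a complete set.*

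*Proof.* See the appendix. □

Now consider one round of case 2 or 3. A *block* $b=(r,s)$ consists of the pairs $e=(i,j)\in X^2$ with $i$ from component $r$ and $j$ from component $s$. It contains a fraction $\pi_b\ge w^2/4$ of all pairs. Write $\operatorname{avg}_b$ for the average over its pairs, and define
$$d_b=\frac{\mu_r-\mu_s}{\lambda(\mu_r-\mu_s)},\qquad\zeta_e=\frac{\xi_i-\xi_j}{\lambda(\mu_r-\mu_s)},\qquad z_e=d_b+\zeta_e,\qquad\Lambda=\max_b\|d_b\|.$$

The initial tests ensure that $\Lambda\le R\eta\sqrt n\le nR$. Adding tests never increases any $\|d_b\|$. If $\Lambda<\Delta/4$, then $\lambda(\mu_r-\mu_s)>4$ for all $r\ne s$, so $\mathcal V$ is complete. We call the round *active* if $\Lambda\ge\Delta/4$. In an active round, $\Lambda\ge2R$.

The current tests are independent of $X$, and the normalized differences of centers belong to $K$. By Lemma 2(i), it is likely that $|v\cdot\xi_i|\le R$ for all these vectors $v$ and all $i\in X$. Then $\lambda(A_i-A_j)$ and $\lambda(\mu_r-\mu_s)$ differ by at most 2, and both are at least 1. Hence
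$$\hat z_e=\omega_e^{1/p}z_e\quad\text{with}\quad3^{-p}\le\omega_e\le3^p.$$
Together with Lemma 2(ii), this makes the following bounds likely, for all $e$, $b$ and $u$:
$$|\zeta_e\cdot d_b|\le2R\Lambda,\qquad\|z_e\|\le\Lambda+3R\sqrt n,\qquad\operatorname{avg}_b(\zeta_e\cdot u)^2\le\hat\sigma^2\|u\|^2.\tag{2}$$
Here $\hat\sigma^2=C(\sigma^2+R^2n\log m/(wN))\ge2\sigma^2$. By Cauchy–Schwarz, the last bound implies that for any scalars $x_e$,
$$\|\operatorname{avg}_bx_e\zeta_e\|\le\hat\sigma(\operatorname{avg}_bx_e^2)^{1/2}.\tag{3}$$

We now fix the earlier batches and an $X$ for which these bounds and Lemma 2(ii) hold. Only $Y$ remains random.

Put $\bar\pi_b=\pi_b\operatorname{avg}_b\omega_e$, and define
$$\Phi(a)=\Big(\sum_b\bar\pi_b(d_b\cdot a)^p\Big)^{1/p},\qquad\gamma=\tfrac13(w/2)^{2/p}.$$
The bound on $\pi_b$ and the choice of $p$ give
$$\Phi(d_b)\ge\gamma\|d_b\|^2,\qquad\gamma^{-2(L+1)}\le Cw^{-\varepsilon/2}.\tag{4}$$
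Since $\pi_b\le3^p\bar\pi_b$, the inequalities of Minkowski and Jensen give
$$\sum_b\pi_b(|d_b\cdot a|+\nu)^j\le(4\Phi(a))^j\qquad\text{for }0\le\nu\le\Phi(a),\ 1\le j\le p.\tag{5}$$

Say that $u\ne0$ *catches* $b$ if $u\cdot d_b\ge\sqrt{6R\Lambda}\,\|u\|$. As $\|d_b\|\le\Lambda\le nR$, Lemma 3 then applies and produces a test $v$ with $v\cdot d_b\ge2R$. So a caught block has $\|d_b\|\ge2R$, and the new test reduces $\|d_b\|$ by a factor of at least 2.

**Lemma 5.** *In an active round of case 2, it is likely that every block with $\|d_b\|\ge\Lambda/2$ is caught by a member of $\mathcal L$.*

*Proof.* Fix such a block $(r,s)$ and call its vector $d$. Take $\ell$ disjoint pairs of samples in $Y$ from components $r$ and $s$. Let $y_1,\dots,y_\ell$ be their differences divided by $\lambda(\mu_r-\mu_s)$. This scaling does not change the direction of the vector computed from them. The $y_j$ are independent, with mean $d$ and covariance at most $2\sigma^2I$.

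Put
$$\nu=2R\Lambda+3m^{\varepsilon/2}\sigma(\Lambda+3R\sqrt n).$$
For a pair $e$ in a block $b$, (2) and Chebyshev's inequality give
$$\mathbf{Pr}(|z_e\cdot y_j-d_b\cdot d|>\nu)\le m^{-\varepsilon}/4.$$
Let $x_e=\operatorname{median}_jz_e\cdot y_j$. The probability that $|x_e-d_b\cdot d|>\nu$ is at most $2^\ell(m^{-\varepsilon}/4)^{\ell/2}\le m^{-10}$. It is therefore likely that this happens for no $e$ and no choice of $(r,s)$.

Let $H=\Phi(d)\ge\gamma\Lambda^2/4$. By (4), $\gamma^{-2}\le Cm^{\varepsilon/2}$. Since $\Lambda\ge c\tau_2/4$,
$$\frac\nu H\le Cm^\varepsilon\Big(\frac R\Lambda+\frac{R^2\sqrt n}{\Lambda^2}\Big)\le\frac Cc.$$

The list contains a positive multiple of $u=\sum_b\pi_b\operatorname{avg}_b\omega_ex_e^tz_e$. Both $x_e$ and $z_e\cdot d$ are within $\nu$ of $d_b\cdot d$, so
$$|x_e^t(z_e\cdot d)-(d_b\cdot d)^p|\le p\nu(|d_b\cdot d|+\nu)^t.$$
Using (5), and (3) for the second estimate, we obtain
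$$u\cdot d\ge H^p-C\nu H^t\ge H^p/2,\qquad\|u\|\le CH^t(\Lambda+\hat\sigma).$$
Thus $u\cdot d/\|u\|\ge\gamma\Lambda^2/(C(\Lambda+\hat\sigma))$. The block is caught provided that
$$\gamma^2\Lambda\ge CR\qquad\text{and}\qquad\gamma^2\Lambda^3\ge CR\hat\sigma^2.$$
Both follow from $\Lambda\ge c\tau_2/4$, because $\hat\sigma^2\le CR^2(1+n\log^2m/(wm))$. □

**Lemma 6.** *In an active round of case 3, it is likely that some block is caught by a member of $\mathcal L$.*

*Proof.* Let $(r,s)$ be a block attaining $\Lambda$. Corollary 8 in Section 5 shows that $t^L$ disjoint pairs from components $r$ and $s$ produce a catching vector with probability at least $1/2$. By (1), $Y$ contains at least $3\log_2m$ disjoint collections of such pairs. Their outcomes are independent, and all of them appear in $\mathcal L$. □

We can now prove Theorem 1.

*Proof.* We first show that each of the three parts yields a complete set. In case 1 this is Lemma 4.

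In case 2, Lemma 5 shows that every active round reduces $\Lambda$ by a factor of at least 2. Initially $\Lambda\le nR$, so $\Lambda<\Delta/4$ after at most $J_2$ rounds.

In case 3, Lemma 6 shows that every active round catches a block. A block can be caught at most $\log_2n$ times, since its norm starts at most $nR$ and is at least $2R$ when it is caught. So fewer than $J_3$ rounds are active, and the final set is complete.

The tests from one part are independent of the samples outside it. By Lemma 2(i), it is likely that $|v\cdot\xi_i|\le R$ for every such test and sample. This includes the tests from cases whose hypotheses fail. Two samples from the same component then differ by at most $2R$ on every test. Two samples from different components differ by more than $4R-2R=2R$ on some test. Thus **Cluster** decides every pair correctly.

We have used $O(m)$ likely events, so the failure probability is $O(m^{-2})\le1/m$. □

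**Remark.** The clean-up in [4] needs one accurate estimate of each center. Here it is enough that a long list contains, for each pair of centers, one test that separates them. Balance makes it unnecessary to prune the list.

## 5 A Contraction Result

We continue with an active round of case 3. Put
$$G^2=3\Lambda^2+16R^2(\sqrt n+\eta\beta).$$
We claim that for every block $b$,
$$\operatorname{avg}_{e,e'\in b}(z_e\cdot z_{e'})^{2t}\le G^{4t}.\tag{6}$$
Indeed, $z_e\cdot z_{e'}$ differs from $\zeta_e\cdot\zeta_{e'}$ by at most $\Lambda^2+4R\Lambda\le3\Lambda^2$. The latter product is a sum of four terms, each bounded by some $|\xi_i\cdot\xi_{i'}|$. By (1), the indices coincide in at most an $n^{-t}$ fraction of the cases. Lemma 2(ii) therefore bounds the $L^{2t}$ norm of each term by $R^2(\sqrt{2n}+\eta\beta)+2R^2\sqrt n$. This proves (6).

When $\Phi(a)>0$, the noiseless power step is
$$a^+=\Phi(a)^{-t}\sum_b\bar\pi_b(d_b\cdot a)^td_b.$$
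Call a vector *admissible* if it is a linear combination of the $d_b$ whose coefficients have absolute sum at most 3. Hölder's inequality shows that $a^+$ is admissible and that $a^+\cdot u\le\Phi(u)$ for all $u$. Also $a^+\cdot a=\Phi(a)$. Hence
$$\frac{\Phi(a^+)}{\|a^+\|}\ge\|a^+\|\ge\frac{\Phi(a)}{\|a\|}.\tag{7}$$
This is the familiar monotonicity of the power method for $\ell_p$ norms [3].

We track three kinds of error: error along the centers, error of small length, and error of small covariance. A random vector $y$ is a *$(\rho,\phi,\tau)$-estimate* of a fixed vector $a$ if
$$y=a+\sum_b\alpha_bd_b+f+h,$$
where the random scalars $\alpha_b$ and random vectors $f,h$ satisfy
$$\sum_b(\mathbf E\alpha_b^2)^{1/2}\le\rho,\qquad\mathbf E\|f\|^2\le\phi^2,\qquad\mathbf E\,hh^T\preceq\tau^2I.$$
These terms need not be independent or centered.

**Theorem 7.** *Let $a$ be admissible, and let $y_1,\dots,y_t$ be independent copies of a $(\rho,\phi,\tau)$-estimate of $a$. Put $H=\Phi(a)$, and suppose that*
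$$\nu:=6R\Lambda+2\rho\Lambda^2+G(\phi+\tau)\le H.$$
*Then $H^{-t}\Psi(y_1,\dots,y_t)$ is a*
$$\Big(\frac{C_1\nu}H,\ \ C_1\hat\sigma,\ \ \frac{C_1\hat\sigma G}H\,\tau\Big)\text{-estimate of }a^+,$$
*where $C_1\ge1$ depends only on $t$.*

In our application $H$ is nearly $\Lambda^2$, so the third parameter contracts once $\Lambda^2$ is sufficiently larger than $\hat\sigma G$. We derive the consequence needed for Lemma 6 before proving the theorem.

**Corollary 8.** *Let the block $(r,s)$ attain $\Lambda$. At the leaves of a complete $t$-ary tree of depth $L$, place the differences of $t^L$ disjoint pairs of samples in $Y$ from components $r$ and $s$. Apply $\Psi$ at each internal vertex. With probability at least $1/2$, the vector at the root catches some block.*

*Proof.* Put $a_0=d_{(r,s)}$ and $a_{l+1}=a_l^+$. By (4) and (7), for every $l$,
$$\|a_l\|\ge\gamma\Lambda,\qquad\Phi(a_l)\ge\gamma\Lambda\|a_l\|\ge\gamma^2\Lambda^2.\tag{8}$$
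Define
$$\kappa=\frac{R\Lambda+\hat\sigma G}{\Lambda^2},\qquad D=20C_1(C_1+9)\gamma^{-2}.$$
By (1), $\hat\sigma\le CR$. Since $\Lambda\ge c\tau_3/4$, it follows that $\kappa\le(C/c)(w/n)^\varepsilon$. For large $c$, (4) now gives
$$D^{L+1}\kappa\le n^{-\varepsilon}.\tag{9}$$

We claim that, up to a fixed positive multiple, each vector at height $l\le L$ is a
$$\big(D^l\kappa,\ C_1\hat\sigma,\ (D\kappa)^l\hat\sigma\big)\text{-estimate of }a_l.$$
A leaf divided by $\lambda(\mu_r-\mu_s)$ has mean $a_0$ and covariance at most $2\sigma^2I$, which proves the claim for $l=0$.

Suppose the claim holds at height $l<L$. The children of a vertex use disjoint samples and so are independent. Their parameters give $\nu\le(C_1+9)D^l\kappa\Lambda^2$. With $H=\Phi(a_l)$, (8) and (9) imply
$$C_1\nu/H\le D^{l+1}\kappa\le1,\qquad C_1\hat\sigma G/H\le D\kappa.$$
Theorem 7 then gives the claim at height $l+1$.

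Let $y$ be the rescaled root. Its third error term satisfies $\mathbf E\|h\|^2\le n(D\kappa)^{2L}\hat\sigma^2\le\hat\sigma^2$. Also $\hat\sigma\le\kappa\Lambda$, because $G\ge\Lambda$. Therefore
$$(\mathbf E\|y-a_L\|^2)^{1/2}\le(C_1+2)D^L\kappa\Lambda\le\gamma^2\Lambda/20.$$
By Markov's inequality and (8), $\|y-a_L\|\le\gamma\|a_L\|/6$ with probability at least $1/2$.

The vectors $d_b$ come in opposite pairs, and $\sum_b\bar\pi_b\le3^p$. So some block has $d_b\cdot a_L\ge\Phi(a_L)/3\ge\gamma\Lambda\|a_L\|/3$. On the event above,
$$d_b\cdot y\ge\gamma\Lambda\|a_L\|/6\ge\gamma\Lambda\|y\|/7.$$
Finally $R/\Lambda\le\kappa\le D^{-2}\le\gamma^2/294$, so $y$ catches $b$. □

*Proof of Theorem 7.* Fix a block $b$, and take all averages over it. For a random function $V=(V_e)_{e\in b}$, define
$$|V|_*=\big(\operatorname{avg}_e(\mathbf EV_e^2)^t\big)^{1/(2t)},\qquad[V]=\big(\operatorname{avg}_{e,e'}(\mathbf EV_eV_{e'})^{2t}\big)^{1/(4t)}.$$
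The first quantity is a norm, and $[V]\le|V|_*$ by Cauchy–Schwarz.

Suppose that $V^1,\dots,V^t$ are independent, and put $W_e=\omega_e\prod_jV_e^j$. Then
$$\mathbf EW_eW_{e'}=\omega_e\omega_{e'}\prod_j\mathbf EV_e^jV_{e'}^j.$$
Hölder's inequality on the diagonal $e=e'$ gives
$$\mathbf E\operatorname{avg}_eW_e^2\le9^p\prod_j|V^j|_*^2.\tag{10}$$
For fixed scalars $x_e$, Cauchy–Schwarz over $(e,e')$ followed by Hölder's inequality gives
$$\mathbf E(\operatorname{avg}_ex_eW_e)^2\le9^p(\operatorname{avg}_ex_e^2)\prod_j[V^j]^2.\tag{11}$$

Next we bound the factors that arise from an estimate. By (6), the tensor $T=\operatorname{avg}_ez_e^{\otimes2t}$ has Frobenius norm at most $G^{2t}$. So for every vector $u$ and matrix $S$,
$$\operatorname{avg}_e(z_e\cdot u)^{2t}=\langle T,u^{\otimes2t}\rangle\le G^{2t}\|u\|^{2t},\tag{12}$$
$$\operatorname{avg}_{e,e'}(z_e^TSz_{e'})^{2t}=\langle T,S^{\otimes2t}T\rangle\le G^{4t}\|S\|^{2t}.\tag{13}$$

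For one copy $y$ of the estimate, write
$$z_e\cdot y=d_b\cdot a+U_e+z_e\cdot h,\qquad U_e=\zeta_e\cdot a+\sum_{b'}\alpha_{b'}\,z_e\cdot d_{b'}+z_e\cdot f.$$
By (2), the first two terms of $U$ have $|\cdot|_*$ norms at most $6R\Lambda$ and $2\rho\Lambda^2$. For the third term, diagonalize $\mathbf Eff^T=\sum_j\theta_ju_ju_j^T$, with unit vectors $u_j$ and $\sum_j\theta_j\le\phi^2$. Then $\mathbf E(z_e\cdot f)^2=\sum_j\theta_j(z_e\cdot u_j)^2$. The triangle inequality in $L^t$ and (12) bound the norm of this term by $G\phi$. Applying (13) with $S=\mathbf E\,hh^T$ as well, we conclude that
$$|U|_*\le\nu,\qquad[(z_e\cdot h)_e]\le G\tau\le\nu.$$

Take the decompositions of $y_1,\dots,y_t$ to be independent copies. Expand the product into $3^t$ terms and group them as
$$\omega_e\prod_j(z_e\cdot y_j)=\omega_e(d_b\cdot a)^t+W'_e+W''_e.$$
Here $W''$ collects the terms with at least one factor $z_e\cdot h_j$. The remaining terms with at least one factor $U$ form $W'$.

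Put $B_b=|d_b\cdot a|+\nu$. Applying (11) to each term with $x_e=1$ gives
$$\big(\mathbf E(\operatorname{avg}_b(W'_e+W''_e))^2\big)^{1/2}\le C\nu B_b^{t-1}.$$
Applying (3) and (10) gives
$$\big(\mathbf E\|\operatorname{avg}_b(\omega_e(d_b\cdot a)^t+W'_e)\zeta_e\|^2\big)^{1/2}\le C\hat\sigma B_b^t.$$
For a fixed unit vector $u$, applying (11) with $x_e=\zeta_e\cdot u$ and using (2) gives
$$\big(\mathbf E(\operatorname{avg}_bW''_e\,\zeta_e\cdot u)^2\big)^{1/2}\le C\hat\sigma G\tau B_b^{t-1}.$$

Since $z_e=d_b+\zeta_e$, we have $H^{-t}\Psi(y_1,\dots,y_t)=a^++\sum_b\alpha'_bd_b+f'+h'$, where
$$\begin{aligned}
\alpha'_b&=H^{-t}\pi_b\operatorname{avg}_b(W'_e+W''_e),\\
f'&=H^{-t}\sum_b\pi_b\operatorname{avg}_b(\omega_e(d_b\cdot a)^t+W'_e)\zeta_e,\\
h'&=H^{-t}\sum_b\pi_b\operatorname{avg}_bW''_e\zeta_e.
\end{aligned}$$
Sum the three bounds over the blocks by the triangle inequality in $L^2$. By (5), $\sum_b\pi_bB_b^j\le(4H)^j$ for $j=t-1$ and $j=t$. This gives the three stated parameters. □

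## 6 Conclusion

Concentration along balanced directions is enough to cluster exactly below the spectral threshold, once $k$ is a large enough power of $n$. Three questions remain open here.

First, when both $\eta$ and $\beta$ are of order $\sqrt n$, case 3 gives only $n^{1/4}$. Clipping the data does not obviously help, because it can destroy concentration along balanced directions. Second, we have no lower bound matching the exponent $1/8$. Third, the running time and the sample size in case 3 are large polynomials, and the best trade-off between samples and separation is unknown to us.

## Appendix

### A Matrix Fact

**Fact 9** (matrix Chernoff bound; a consequence of [16, Theorem 1.1]). *Let $Z_i$ be independent positive semidefinite $n\times n$ matrices with $\|Z_i\|\le B$ and $\|\sum_i\mathbf EZ_i\|\le M$. For $x\ge6M$,*
$$\mathbf{Pr}\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le n2^{-x/B}.$$

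### Proof of Lemma 2

(i) Suppose that $v\in K$ and $\|v\|<1$. Since $\eta\le\sqrt n$, some coordinate of $v$ has magnitude less than $1/\eta$. That coordinate can be moved in both directions without leaving $K$. So every extreme point of $K$ is a unit vector of balance at least $\eta$.

By Carathéodory's theorem, each point of $K$ is a convex combination of at most $n+1$ extreme points. A union bound proves the tail estimate. Applying it to the coordinate vectors divided by $\eta$ shows that $\beta=\eta$ is allowed.

(ii) The discrete cosine basis is an orthonormal basis of $\mathbb R^n$ whose entries have magnitude at most $\sqrt{2/n}$. Its members divided by $\sqrt2$ lie in $K$. By (i), it is likely that $\|\xi_i\|\le R\sqrt{2n}$ for all $i\in X$. It is also likely that $\|\xi_i\|_\infty\le\beta R$ for all $i\in X$.

When $\xi_j$ satisfies these two bounds, the vector $\xi_j/(R(\sqrt{2n}+\eta\beta))$ lies in $K$. Condition on $\xi_j$ and apply (i) to $\xi_i$. A union bound over pairs gives the estimate for inner products.

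Finally, apply Fact 9 to $Z_i=\xi_i\xi_i^T\mathbf 1\{\|\xi_i\|^2\le2nR^2\}$ for $i\in S$, with $x=6\sigma^2|S|+12nR^2\log_2m$. Each of the $k+1$ sets fails with probability at most $nm^{-6}$. It is likely that the truncation changes no term. □

### Proof of Lemma 4

Let $A$ be the matrix of the samples in $X$, let $\bar A$ be the matrix of their centers, and put $E=A-\bar A$. Since $\bar A$ has rank at most $k$, we have $\|(I-\Pi)A\|\le\|E\|$. Hence $\|(I-\Pi)\bar A\|\le2\|E\|$. Each center occurs at least $wN/2$ times in $\bar A$, so Lemma 2(ii) gives
$$\|(I-\Pi)\mu_r\|\le\frac{2\|E\|}{\sqrt{wN/2}}\le C\tau_1.$$

A sample $i\in Y$ is independent of $\Pi$, so $\mathbf E\|\Pi\xi_i\|^2\le k\sigma^2\le\tau_1^2$. By Markov's inequality and independence, it is likely that each component $r$ has a sample $i\in Y$ with $\|\Pi\xi_i\|\le2\tau_1$. For this sample, $\|\Pi A_i-\mu_r\|\le C\tau_1$.

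Thus for each $d=\mu_r-\mu_s$ with $r\ne s$, the list contains a vector $u$ with $\|u-d\|\le C\tau_1\le\|d\|/3$. This vector satisfies $u\cdot d\ge\|u\|\|d\|/2$. Lemma 3 gives a test $v$ with $v\cdot d\ge\|d\|/12>4R$. □
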